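# Sharp Disturbance Bounds for Adaptive Sphere-World Navigation with Thin Barriers and High Velocity Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far from its goal a bounded disturbance can keep a robot driven by the adaptive potential-field controller of Verginis and Dimarogonas. We treat sphere worlds of any dimension $n\ge2$, with sufficiently thin barriers and a sufficiently large velocity gain, and we allow disturbances of any size. Suppose that the obstacle radii are at most $R$, and that a disturbance depending only on time is bounded by the force that would offset the robot by $D$ in an empty workspace. Then, up to any prescribed tolerance, almost every trajectory ends within distance
$$r+\sqrt{D^2+(D-r)^2},\qquad r=\min\{R,D\},$$
of the goal, and no smaller radius is valid for all such worlds. Obstacles thus at most double the effect of the disturbance. Arbitrarily small obstacles can multiply it by nearly $\sqrt2$, even for a robot that starts at rest at its goal. We also find the sharp radius for position-dependent disturbances with normalized Lipschitz constant $\Lambda$. The worst amplification is $2/(1-\Lambda)$ for $\Lambda<1$ and is unbounded otherwise.

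## 1 Introduction

Artificial potentials solve motion planning and control together, in closed form. The navigation functions of Koditschek and Rimon [2] bring a robot to its goal from almost all initial conditions, and guarantees of this type are now available for sensor-based planners [3] and second-order robots [4]. Verginis and Dimarogonas [1] combine a potential that has short-range barriers with adaptation to unknown mass and friction. Under bounded disturbances, they obtain safety and a bound on the gradient of the potential. Since the gradient also vanishes behind each obstacle, this does not locate the robot. They suggest, and observe in simulation, that it ends near the goal unless the disturbance is adversarial.

Some such restriction is necessary, since arbitrarily small adversarial perturbations can prevent convergence [5]. The appropriate robustness notion is almost global input-to-state stability [6]. The closest result to ours is by Angeli and Praly [7], who establish this property for gradient-like systems whose undesired equilibria are isolated and exponentially unstable. Their argument treats sufficiently small disturbances, so the resulting gain depends on the particular vector field. Likewise, the bias allowed in stochastic potential-field navigation in [8] must be small enough to preserve the saddles. Other works modify the controller to leave the undesired equilibria [9], or bound the error of a disturbed barrier-based quadratic program [10].

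To our knowledge, these works leave open how much the obstacles themselves can amplify a disturbance. The question is not a perturbative one. In the simulations of [1], the disturbance bound corresponds to an offset of about $1.77$, while the obstacles have diameter at most $1.5$. A disturbance of this size can lift the robot off one obstacle and drop it onto another, and the effects of many obstacles could conceivably accumulate.

We answer the question exactly for the controller of [1], in the regime of thin barriers and a large velocity gain. Theorem 1 gives an ultimate bound for almost all trajectories that does not involve the dimension or the number and spacing of the obstacles, although the required tuning may. Theorem 2 shows that $2n+1$ obstacles suffice to approach the bound. Theorem 3 shows that small obstacles of many sizes allow a disturbance to carry the robot from its goal to nearly $\sqrt2$ times the obstacle-free offset.

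The constant $\sqrt2$ has a simple origin. Behind an obstacle, split the position error into its tangential and normal parts. The disturbance can slide the robot away from the goal if the first part is smaller than $D$, and can lift it off if the second is smaller than $D$. Lasting progress requires both.

Section 2 fixes notation and Section 3 formulates the problem. Section 4 proves the upper bound and Section 5 its sharpness. Section 6 treats robots that start at the goal, and Section 7 concludes.

## 2 Notation

We write $|x|$ for the Euclidean norm and $x\cdot y$ for the inner product. "Null" and "almost all" refer to Lebesgue measure. Solutions are absolutely continuous, and differential inequalities hold for almost all times. Given two solutions, $\Delta z$ denotes the difference $z_1-z_2$ of their values of a quantity $z$.

## 3 Problem Statement

Let $n\ge2$ and $\mathcal J=\{1,\dots,M\}$. The free space is the sphere world
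$$\mathcal F=\{x\in\mathbb R^n:\ |x-c_0|<r_0,\ \ |x-c_j|>r_j\ \ \forall j\in\mathcal J\}.$$
The obstacles, already enlarged by the robot radius, are disjoint closed balls inside the open outer ball, with $r_j\le R$ for $j\in\mathcal J$. The goal is the origin, and $0\in\mathcal F$. The robot obeys
$$\dot x=v,\qquad m\dot v+f(x,v)+mg+d(x,v,t)=u,$$
where $m>0$, $g$ is constant, and $f$ is locally Lipschitz with $|f(x,v)|\le\alpha|v|$. The potential is
$$\phi(x)=k_1|x|^2+k_2\beta(r_0^2-|x-c_0|^2)+k_2\sum_{j\in\mathcal J}\beta(|x-c_j|^2-r_j^2).$$

**Assumption 1.** The function $\beta\in C^2(0,\infty)$ vanishes on $[\tau,\infty)$ and tends to $\infty$ at $0$. Its second derivative is nonincreasing and locally Lipschitz.

Up to an additive constant, this follows from [1, Definition 1], except for the Lipschitz condition, which ensures uniqueness of solutions. An example is $\beta(z)=\max\{\tau-z,0\}^3/z$.

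With $v_{\rm d}=-\nabla\phi(x)$, $e=v-v_{\rm d}$ and positive gains, the controller of [1, Section 4.1] is
$$\begin{aligned}
u&=-k_\phi\nabla\phi+\hat m(\dot v_{\rm d}+g)-(k_v+\tfrac32\hat\alpha)e,\\
\dot{\hat m}&=-k_m\,e\cdot(\dot v_{\rm d}+g)-\sigma_m\hat m,\qquad
\dot{\hat\alpha}=k_\alpha|e|^2-\sigma_\alpha\hat\alpha .
\end{aligned}\tag{1}$$
We call $w=-d/(2k_1k_v)$ the *wind*. Away from obstacles, and to leading order for large $k_v$, a constant wind moves the rest position from $0$ to $w$.

**Definition 1.** For $D,\Lambda\ge0$, the class $\mathcal D(D,\Lambda)$ consists of the disturbances, measurable in $t$, that satisfy $|w|\le D$ and
$$|d(x,v,t)-d(x',v',t)|\le 2k_1k_v\Lambda|x-x'|+\alpha|v-v'|.$$

Thus $\Lambda$ measures how strongly the disturbance can react to the position of the robot. Signals of time alone have $\Lambda=0$. Using the same $\alpha$ as for $f$ loses no generality.

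We say that a statement holds *for small $\tau$ and large $k_v$* if there is $\tau_0>0$ such that, for every $\tau\le\tau_0$ and every $\beta$ satisfying Assumption 1, it holds for all sufficiently large $k_v$. The thresholds may depend on the workspace, the plant, the other gains and the parameters fixed beforehand.

**Problem 1.** Find the least $\Gamma(D,\Lambda,R)$ with the following property. For every sphere world with radii at most $R$ and every $\varepsilon>0$, for small $\tau$ and large $k_v$, each $d\in\mathcal D(D,\Lambda)$ yields $\limsup_{t\to\infty}|x(t)|\le\Gamma+\varepsilon$ from almost all initial conditions.

From now on we choose the unit of time so that $2k_1=1$. This preserves the form of (1) and the values of $D$ and $\Lambda$. With $\theta=(\hat m,\hat\alpha)$, the closed loop becomes
$$\dot x=-\nabla\phi(x)+e,\qquad m\dot e=-k_v(e-w)+G(x,e,\theta),\tag{2}$$
where
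$$G=-k_\phi\nabla\phi+(\hat m-m)(\dot v_{\rm d}+g)-\tfrac32\hat\alpha e-f(x,v),$$
$v=e-\nabla\phi$ and $\dot v_{\rm d}=-\nabla^2\phi\,v$. The map $G$ is locally Lipschitz and independent of $k_v$.

## 4 Main Results

We will show that, for $D>0$, the answer to Problem 1 is
$$\Gamma=\max\{\Gamma_0,\Gamma_1\},\qquad
\Gamma_0=R_0+\sqrt{D^2+(D-R_0)^2},\qquad
\Gamma_1=D+(1+\Lambda)R_1.\tag{3}$$
Here $R_0=\min\{R,D\}$, while $R_1=\min\{R,D/(1-\Lambda)\}$ for $\Lambda<1$ and $R_1=R$ otherwise. Note that $\sqrt2D\le\Gamma_0\le2D$, that $\Gamma=\Gamma_0$ for $\Lambda=0$, and that $\sup_R\Gamma=2D/(1-\Lambda)$ for $\Lambda<1$.

Put $\bar r_j=\sqrt{r_j^2+\tau}$. The barriers act only in the *shells*
$$S_j=\{r_j<|x-c_j|\le\bar r_j\},\qquad S_0=\{r_0^2-\tau\le|x-c_0|^2<r_0^2\}.$$
We always take $\tau\le\min_jr_j^2$, and so small that the shells are at positive distance from each other and from the origin. Then
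$$-\nabla\phi(x)=-x+N(x)\nu(x),$$
where $N\ge0$ vanishes outside the shells and $\nu$ is the radial unit vector of the shell that points into the free space. On $S_0$ we have $\nu\cdot x<0$. On $S_j$ we have $N=b_j(|x-c_j|)$, with $b_j(\rho)=2k_2\rho|\beta'(\rho^2-r_j^2)|$.

Assumption 1 gives $\beta\le\tau|\beta'|$ and $|\beta'|\le\tau\beta''$. The first inequality shows that $N\to\infty$ at $\partial\mathcal F$ and that $\phi\le C(1+|\nabla\phi|^2)$ for some $C$. The second gives
$$b_j'(\rho)\le\Big(\frac1\rho-\frac{2\rho}\tau\Big)b_j(\rho)\le-\frac{r_j}\tau\, b_j(\rho).\tag{4}$$
In every shell, including $S_0$, $N$ is nonincreasing in the direction $\nu$.

We first confine the solutions to a compact set that does not depend on $k_v$.

**Proposition 1.** *Fix $\beta$ and let $d\in\mathcal D(D,\Lambda)$. If $k_v\ge\max\{1,12\alpha\}$, every solution is defined for all $t\ge0$, bounded and collision-free. Moreover, let $E>D$. For every sufficiently large $\Theta$, and then every sufficiently large $k_v$, the compact set*
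$$\Omega=\{(x,e,\theta):\ N(x)\le2r_0+E,\ \ |e|\le E,\ \ |\hat m|,|\hat\alpha|\le\Theta\}$$
*is forward invariant and is entered by every solution. The thresholds do not depend on $\Lambda$ or $d$.*

*Proof.* Below, $C$ denotes constants independent of $k_v$, $d$ and the solution. Put $\tilde m=\hat m-m$ and modify the Lyapunov function of [1] to
$$W=(k_v+k_\phi)\phi+\frac m2|e|^2+\frac{\tilde m^2}{2k_m}+\frac{3\hat\alpha^2}{4k_\alpha}.$$
By (1) and (2),
$$\dot W=-(k_v+k_\phi)|\nabla\phi|^2+k_v\,e\cdot(\nabla\phi-e+w)-e\cdot f-\frac{\sigma_m}{k_m}\tilde m\hat m-\frac{3\sigma_\alpha}{2k_\alpha}\hat\alpha^2 .$$
We have $|e\cdot f|\le\frac{3\alpha}2(|e|^2+|\nabla\phi|^2)$ and $e\cdot w\le|e|^2/8+2D^2$. Hence, for $k_v\ge\max\{1,12\alpha\}$,
$$\dot W\le-\frac{k_v}4(|\nabla\phi|^2+|e|^2)+2k_vD^2-\frac{\sigma_m}{2k_m}(\tilde m^2-m^2)-\frac{3\sigma_\alpha}{2k_\alpha}\hat\alpha^2\le-\frac WC+Ck_v .$$
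This proves the first claim. It also shows that eventually $\phi\le C$ and $|\theta|\le C\sqrt{k_v}$, so that
$$m\tfrac{d}{dt}|e|\le-k_v(|e|-D)+C\sqrt{k_v}\,(1+|e|).$$
For large $k_v$, therefore, $|e|\le E$ eventually.

When $|e|\le E$ and $N\ge2r_0+E$, we have $\nu\cdot\dot x\ge r_0-|c_0|>0$. So the bound on $N$ is reached and then preserved. Under these two bounds, the estimates in (1) obey stable linear equations whose inputs are bounded independently of $k_v$ and $\Theta$. For large $\Theta$ their bounds are thus also reached and preserved. Finally, $G$ is bounded on $\Omega$, so $|e|$ strictly decreases on the face $|e|=E$ when $k_v$ is large. ∎

Next we study the position equation alone. In a shell $S_j$, $j\in\mathcal J$, we drop the index and write $x=c+\rho\nu$, $q=\nu\cdot c$ and $P=I-\nu\nu^\top$. Then
$$\dot\nu=-\frac1\rho P(c-e),\qquad\dot\rho=N-\rho-q+\nu\cdot e.\tag{5}$$
Fix $0<\kappa<\bar D$. We call obstacle $j$ *far* if $|c_j|^2>\bar D^2+(\bar D-\bar r_j)^2$, and we put
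$$\mathcal A=\{|x|\le\sqrt2\bar D\}\cup\bigcup_{j\in\mathcal J\text{ not far}}S_j .$$

**Proposition 2.** *Suppose that $\bar r_j-r_j\le\kappa/2$ for all $j\in\mathcal J$. Let $x:[t_0,\infty)\to\mathcal F$ solve $\dot x=-\nabla\phi(x)+e(t)$ with $|e(t)|\le\bar D-\kappa$. Then either $x(t)\in\mathcal A$ for all large $t$, or there is a far obstacle $j$ such that, for all large $t$,*
$$x\in S_j,\qquad q\ge\ell_j:=\sqrt{|c_j|^2-\bar D^2},\qquad N\ge\kappa/4.\tag{6}$$
*If $x(t_0)=0$, then $x(t)\in\mathcal A$ for all $t\ge t_0$.*

*Proof.* Define the zones $Z_j=\{x\in S_j:q+\bar r_j\ge\bar D\}$. By (5),
$$\dot q\le-\kappa\bar D/\bar r\ \ \text{ if }|Pc|\ge\bar D,\qquad\qquad\dot\rho\le N-\kappa/2\ \ \text{ on }Z_j.\tag{7}$$
Since $N=0$ at $\rho=\bar r$, a solution can leave $Z_j$ only at a point where $q+\bar r=\bar D$.

Let $L=\max\{|x|^2,|c+\bar r\nu|^2\}$ on the obstacle shells and $L=|x|^2$ elsewhere. This function is locally Lipschitz, and
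$$|c+\bar r\nu|^2=|c|^2+2\bar rq+\bar r^2=|Pc|^2+(q+\bar r)^2=|x|^2+(\bar r-\rho)(2q+\bar r+\rho).$$
Consequently, on $Z_j$,
$$L\ge h_j:=|c_j|^2+2\bar r_j\bar D-\bar r_j^2,$$
with equality at the exit points. Obstacle $j$ is far exactly when $h_j>2\bar D^2$.

We claim that
$$\dot L\le-2\kappa\bar D\qquad\text{while }x\notin\textstyle\bigcup_jZ_j\text{ and }L\ge2\bar D^2.\tag{8}$$
Suppose first that $x$ is in an obstacle shell and $2q+\bar r+\rho>0$. Then $L=|c+\bar r\nu|^2$ and $0<q+\bar r<\bar D$, which forces $|Pc|>\bar D$. Hence $\dot L=2\bar r\dot q\le-2\kappa\bar D$ by (7). In all other cases $L=|x|^2$ and $N\nu\cdot x\le0$, so $\dot L\le-2|x|(|x|-\bar D+\kappa)\le-2\kappa\bar D$. This proves (8).

By (8), an excursion outside the zones that leads from $Z_j$ to $Z_i$, possibly with $i=j$, has $h_i<h_j$ or $h_i\le2\bar D^2$. Distinct zones are at positive distance, so changes of zone do not accumulate in time. It follows that a far zone, once left, is never entered again.

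Suppose that the solution eventually avoids the far zones. It leaves any other zone with $L\le2\bar D^2$, so (8) shows that eventually $|x|^2\le L\le2\bar D^2$ whenever it is outside the zones. Thus it eventually stays in $\mathcal A$. A solution that starts at the origin satisfies this bound from the outset and can never enter a far zone.

Otherwise the solution eventually stays in one far zone, where $q\ge\bar D-\bar r>-\ell_j$. If $q\le\ell_j$ at some time of this stay, then $|Pc|\ge\bar D$ from that time on, and (7) drives the solution out of the zone. Hence $q>\ell_j$. By (7) again, $\dot\rho\le-\kappa/4$ whenever $N\le\kappa/4$, which gives the last inequality in (6). ∎

The alternative (6) is exceptional, because two solutions that satisfy it tend to separate. The first equation in (5) generates Möbius transformations of the sphere, as in the Kuramoto model [11]. This suggests measuring separation in the hyperbolic geometry of the hemisphere $q>0$. We combine this with a cone argument of the kind used in invariant manifold theory.

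**Proposition 3.** *Let $\bar D=D+2\kappa$ and $|c_j|>\bar D+\Lambda r_j$. For small $\tau$ and large $k_v$, and for every $d\in\mathcal D(D,\Lambda)$, the initial conditions whose solutions eventually satisfy (6) for this $j$ form a null set.*

*Proof.* Take $\Omega$ from Proposition 1 with $E=D+\kappa$. Consider two solutions that lie in $\Omega$ and satisfy (6) for all $t\ge t_1$. Put $\omega=(q_1q_2)^{-1/2}\in[1/|c|,1/\ell_j]$ and
$$X=\omega|\Delta\nu|,\qquad X_\rho=|\Delta\rho|,\qquad X_e=\omega|\Delta e|/r,\qquad X_\theta=|\Delta\theta| .$$
With $p_i=(c-e_i)/\rho_i$, equation (5) gives
$$\tfrac d{dt}|\Delta\nu|^2=(p_1\cdot\nu_1+p_2\cdot\nu_2)|\Delta\nu|^2-2\Delta p\cdot\Delta\nu,\qquad
\dot q_i=(p_i\cdot\nu_i)q_i-p_i\cdot c .$$
The terms $p_i\cdot\nu_i$, which have no definite sign, cancel in the derivative of $X^2$:
$$\tfrac d{dt}X^2=\Big(\frac{p_1\cdot c}{q_1}+\frac{p_2\cdot c}{q_2}\Big)X^2-2\omega^2\Delta p\cdot\Delta\nu .\tag{9}$$

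Set $\lambda=(|c|-\bar D)/\bar r$, $\bar\Lambda=\Lambda\bar r/r$ and $\mu=m/k_v$. We claim that
$$\begin{aligned}
\dot X&\ge\lambda X-X_e-C_1X_\rho,\\
\dot X_\rho&\le-\frac{\kappa r}{4\tau}X_\rho+C_1(X+X_e),\\
\mu\dot X_e&\le-X_e+\bar\Lambda X+C_1X_\rho+\mu C_2(X+X_\rho+X_e+X_\theta),\\
\dot X_\theta&\le C_2(X+X_\rho+X_e).
\end{aligned}\tag{10}$$
Here $C_1$ depends only on $c,r,\bar D,\Lambda$. The constant $C_2$ may depend on $\tau$ and $\beta$, but not on $k_v$ or $d$.

The first line follows from (9), since $p_i\cdot c/q_i\ge\lambda$ and $|\Delta p|\le|\Delta e|/r+(|c|+\bar D)X_\rho/r^2$. The second follows from (4) and (5), since $b_j\ge\kappa/4$ between $\rho_1$ and $\rho_2$. For the third, (2) and Definition 1 give
$$m\tfrac d{dt}|\Delta e|\le-k_v|\Delta e|+k_v\Lambda|\Delta x|+\alpha|\Delta v|+|\Delta G|.$$
We then use that $|\Delta x|\le\bar r|\Delta\nu|+X_\rho$, that $v$ and $G$ are Lipschitz on $\Omega$, and that $\dot\omega$ is bounded. The fourth line follows from (1) after dropping the leakage terms.

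Now let
$$Y=X-\frac\eta{C_1}X_\rho-(1+2\eta)\mu X_e-\sqrt\mu\,X_\theta,\qquad 0<\eta<\tfrac12 .$$
For $\mu\le1$, (10) yields
$$\dot Y\ge\big(\lambda-\eta-(1+2\eta)\bar\Lambda\big)X+\Big(\frac{\eta\kappa r}{4\tau C_1}-3C_1\Big)X_\rho+\eta X_e-3\sqrt\mu\,C_2(X+X_\rho+X_e)-2\mu C_2X_\theta .$$
By hypothesis, $\lambda-\bar\Lambda$ has a positive limit as $\tau\to0$. Choose $\eta$ so that the first coefficient is at least $2\eta$ for all small $\tau$. Next take $\tau$ so small that the second coefficient is at least $\eta$. Finally take $k_v$ so large that $3\sqrt\mu\,C_2\le\eta$. Then
$$\dot Y\ge\eta\,(X-\sqrt\mu\,X_\theta)\ge\eta Y .$$
Since $Y\le2/\ell_j$ for all $t\ge t_1$, we must have $Y(t_1)\le0$. In particular, two such solutions with the same $(\rho,e,\theta)$ at time $t_1$ also have the same $\nu$.

The states at time $t_1$ of all such solutions form a closed set, by continuous dependence. It contains at most one point $\nu$ of the unit sphere for each $(\rho,e,\theta)$, so it is null by Fubini's theorem. The solution map from time $0$ to time $t_1$ and the change of variables $v\mapsto e$ are locally bi-Lipschitz, so the corresponding initial conditions are also null. A union over integers $t_1$ completes the proof. ∎

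**Theorem 1.** *Consider a sphere world with radii at most $R$, and fix $\Lambda\ge0$ and $\varepsilon>0$. For small $\tau$ and large $k_v$, the following holds simultaneously for all $D\ge0$ and all $d\in\mathcal D(D,\Lambda)$. Every solution under (1) is bounded and collision-free, and*
$$\limsup_{t\to\infty}|x(t)|\le\Gamma(D,\Lambda,R)+\varepsilon$$
*for almost all $(x,v,\hat m,\hat\alpha)(0)\in\mathcal F\times\mathbb R^{n+2}$. The exceptional null set may depend on $d$.*

*Proof.* Boundedness and safety were shown in Proposition 1. Fix $D$ for the moment, and call obstacle $j$ *exposed* if
$$|c_j|\le\sqrt{D^2+(D-r_j)^2}\qquad\text{or}\qquad|c_j|\le D+\Lambda r_j .$$
Since $r_j<|c_j|$, the first inequality forces $r_j<D$, and the second forces $(1-\Lambda)r_j<D$. The function $r\mapsto r+\sqrt{D^2+(D-r)^2}$ is nondecreasing. Hence every exposed obstacle satisfies $|c_j|+r_j\le\Gamma$.

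Let $\bar D=D+2\kappa$ and $E=D+\kappa$. For small $\kappa$ and $\tau$, every obstacle that is not exposed is far and satisfies $|c_j|>\bar D+\Lambda r_j$. By Propositions 1–3, almost every solution eventually stays in
$$\{|x|\le\sqrt2\bar D\}\cup\bigcup_{j\text{ exposed}}S_j .\tag{11}$$
For small $\kappa$ and $\tau$, this set lies in the ball of radius $\Gamma+\varepsilon/2$.

It remains to make the thresholds uniform in $D$. The classes $\mathcal D(D,\Lambda)$ increase with $D$, and $\Gamma$ is continuous in $D$. So it suffices to apply the above to a fine finite grid in $[0,2r_0]$. For $D\ge2r_0$ the bound is trivial, because $|x|<2r_0\le\Gamma$. ∎

**Remark 1.** Fix $D$, let $\Lambda\le1$, and suppose that the closed ball of radius $\sqrt2D$ about the goal lies in $\mathcal F$. Then no obstacle is exposed, and for small $\kappa$ and $\tau$ the set (11) meets no shell. Almost every solution then eventually obeys $\dot x=-x+e$, and the obstacle-free bound $D+\varepsilon$ is recovered. The first construction in Theorem 2, with small $R$, shows that the clearance $\sqrt2D$ cannot be reduced.

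**Remark 2.** The results of this paper also hold, for small $\tau$, for the kinematic model $\dot x=-\nabla\phi(x)+w(x,t)$. One sets $e=w$, omits $\theta$, and takes $\mu=0$ in (10). This covers a kinematic robot that steers toward an erroneous, arbitrarily varying estimate $w(t)$ of its goal.

## 5 Sharpness of the Bound

We construct motions against hard obstacles and then transfer them to the closed loop.

**Definition 2.** A *drift path* is a piecewise $C^1$ curve $y:[0,T]\to\overline{\mathcal F}$ that avoids the outer wall and satisfies
$$\dot y=-y+w^*+N^*\nu(y).$$
Here $w^*$ and $N^*$ are bounded and piecewise continuous, $|w^*|\le D$, $N^*\ge0$, and $N^*=0$ unless $y$ is on the boundary of an obstacle.

In the constructions we fix $E>D$ and take $\Omega$ from Proposition 1. If $w$ is a fixed Lipschitz function of $(x,t)$ with $|w|\le D$, then (2) gives
$$m\tfrac d{dt}|e-w|\le-k_v|e-w|+C\quad\text{on }\Omega,\tag{12}$$
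with $C$ independent of $k_v$. The next estimate adapts a standard argument for sweeping processes [12].

**Proposition 4.** *For every drift path there is $C_0$, independent of $\tau$, $\beta$ and $k_v$, such that every solution in $\Omega$ satisfies, with $\xi=x-y$,*
$$|\xi(t)|\le C_0\Big(|\xi(t')|+\sqrt\tau+\int_0^T|e-w^*|\,dt\Big),\qquad0\le t'\le t\le T.\tag{13}$$
*Moreover, extend $w^*$ periodically and let $\delta>0$. There is a smooth $T$-periodic wind with $|w(t)|\le D$ such that, for large $k_v$, every solution in $\Omega$ has $\int|e-w^*|\,dt\le\delta^2$ over each period.*

*Proof.* If $x\in S_j$ with $j\in\mathcal J$, expanding $|y-c_j|^2\ge r_j^2$ gives $\nu(x)\cdot\xi\le(|\xi|^2+\tau)/(2r_j)$. If $x\in S_0$, then $\nu(x)\cdot\xi\le\tau/r_0$. If $y$ is on obstacle $j$, expanding $|x-c_j|^2\ge r_j^2$ gives
$$\nu(y)\cdot\xi\ge-|\xi|^2/(2r_j).\tag{14}$$
Since $N\le2r_0+E$ and $N^*$ is bounded, the function $\chi=\sqrt{|\xi|^2+\tau}$ obeys $\dot\chi\le C\chi+|e-w^*|$. Gronwall's inequality gives (13). For the last claim, take $w$ to be a mollification of $w^*$ and apply (12). ∎

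**Theorem 2.** *Let $n\ge2$, $D,R,\varepsilon>0$ and $\Lambda\ge0$. There are a sphere world with at most $2n+1$ obstacles of radii at most $R$, and a wind $w$ with $d=-k_vw\in\mathcal D(D,\Lambda)$, such that, for small $\tau$ and large $k_v$,*
$$\limsup_{t\to\infty}|x(t)|\ge\Gamma(D,\Lambda,R)-\varepsilon$$
*on a nonempty open set of initial conditions. If $\Gamma=\Gamma_0$, the wind can be taken to be a smooth periodic function of time alone, and these solutions also satisfy $|x(t)|\ge\sqrt2D-\varepsilon$ for all $t\ge0$.*

*Proof.* In both cases below, the outer wall is any sufficiently large sphere.

*Case $\Gamma=\Gamma_0$.* We build a closed drift path behind one obstacle and make it attracting by means of $2n$ small ones. That contacts with a boundary can merge trajectories under a common forcing is familiar from reflected diffusions [13].

Choose $r<R_0$ close to $R_0$. Then choose $c$ with $D<|c|<\sqrt{D^2+(D-r)^2}$ and $|c|$ close to the upper limit. Thus $\ell=\sqrt{|c|^2-D^2}$ is slightly smaller than $D-r$. On the obstacle with center $c$ and radius $r$, consider the open cap
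$$\mathcal C=\{c+r\nu:\ |\nu|=1,\ \nu\cdot c>\ell\}.$$
It contains a point of norm $|c|+r$, which is close to $\Gamma_0$. All its points satisfy $|y|^2>D^2+(\ell+r)^2$, and this lower bound is close to $2D^2$. They also satisfy $|Py|<D$ and $\nu\cdot y>0$. Hence any smooth arc in $\mathcal C$, traversed slowly, is a drift path, with $w^*=Py+\dot y$ and $N^*=\nu\cdot y$.

Since $\ell+r<D$, there is $y_0\in\mathcal C$ with $\nu(y_0)\cdot y_0<D$. Complete $a_1=\nu(y_0)$ to an orthonormal basis $a_1,\dots,a_n$, and choose $D'$ with $\max_i|a_i\cdot y_0|<D'<D$. The velocities $V_i^\pm=-y_0\pm D'a_i$ satisfy
$$\pm a_i\cdot V_i^\pm>0,\qquad y_0\cdot V_i^\pm<0 .$$
For a small $s>0$, form a polygon from $y_0$ as follows.

1. Move with velocity $V_1^+$ for time $s$.
2. For $i=1,\dots,n$, move with velocities $V_i^+,V_i^-,V_i^+$ for time $s^2$ each.
3. Move with velocity $V_1^-$ until the obstacle is reached.

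This polygon has length $O(s)$ and meets the obstacle only at its endpoints, both in $\mathcal C$. It is a drift path, because $|y+\dot y|\le D'+O(s)$. It is simple, because $y_0\cdot y$ strictly decreases along it. Close it by an arc in $\mathcal C$ through the point of norm $|c|+r$.

For each $a\in\{\pm a_1,\dots,\pm a_n\}$, step 2 contains a corner $y_a$ at which $a\cdot y$ has a strict local minimum. Add an obstacle of radius $r'$ centered at $y_a-r'a$. For small $r'$ all obstacles are disjoint, and each new one meets the loop only at its corner. The loop therefore remains a drift path. Let $T$ be its period. Place $t=0$ in the middle of step 1, and let $t'$ be the middle of step 3.

Now let $\delta\to0$, with $\tau\le\delta^4$ and the wind of Proposition 4. Consider any solution in $\Omega$ with $|\xi(0)|\le\delta$. By (13), $\xi=O(\delta)$ on $[0,T]$. On $[0,t']$, the vector $\zeta=\exp(t)\xi$ obeys
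$$\dot\zeta=\exp(t)\,\big(N\nu(x)+e-w^*\big).$$
The term $e-w^*$ contributes $O(\delta^2)$ in total. The force $N$ vanishes outside disjoint time windows $I_a$ of length $o(1)$ around the $2n$ corners, and $\nu(x)=a+o(1)$ in $I_a$. Since $\zeta=O(\delta)$, it follows that $\int_{I_a}N\,dt=O(\delta)$. So the components of $\zeta$ orthogonal to $a$ change by only $o(\delta)$ in $I_a$.

Consider the remaining component $a\cdot\zeta$ in $I_a$. Up to an error $O(\delta^2)$, it is nondecreasing, and it increases only while $N>0$. At such times $a\cdot(x-y_a)\le\tau/(2r')$ and $a\cdot(y-y_a)\ge0$, so $a\cdot\zeta\le O(\tau)$. At the corner time, (14) gives $a\cdot\zeta\ge-O(\delta^2)$. Hence the window replaces $a\cdot\zeta$ by $\max\{a\cdot\zeta,0\}+O(\delta^2)$.

The two windows belonging to $\pm a_i$ therefore reduce the $i$th coordinate of $\zeta$ to $o(\delta)$. Thus $\xi(t')=o(\delta)$, and (13) gives $\xi(T)=o(\delta)$. These estimates are uniform, so we can fix a small $\delta$ for which $|\xi(0)|\le\delta$ implies $|\xi(T)|\le\delta$. By induction over the periods, all these solutions stay within $3C_0\delta$ of the periodic path forever. This proves both claims.

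*Case $\Gamma=\Gamma_1>\Gamma_0$.* Here $\Lambda>0$. Take one obstacle with $r<R_1$ and $\max\{r,D\}<|c|<D+\Lambda r$, such that $|c|+r$ is close to $\Gamma_1$. Put $a=c/|c|$ and $x^\star=c+ra$. Let $w(x)$ be the projection of $Da-\Lambda(x-x^\star)$ onto the ball of radius $D$ about the origin. This wind is $\Lambda$-Lipschitz, and
$$w(x)=\gamma(x)\big((D+\Lambda r)a-\Lambda\rho\nu\big),$$
where $\gamma$ is continuous and $\gamma(x^\star)=1$. By (5), the angle $\psi$ between $\nu$ and $a$ satisfies
$$\rho\dot\psi\le-\big(\gamma(x)(D+\Lambda r)-|c|\big)\sin\psi+|e-w|.$$

Consider the subset of $\Omega$ on which $\rho\le\bar r$, $\psi\le\delta$ and $|e-w(x)|\le\delta^2$. Take $\delta$ and $\tau$ small. On the face $\psi=\delta$ we have $\dot\psi<0$. On the face $\rho=\bar r$ we have $\dot\rho\le D+\delta^2-\bar r-|c|\cos\delta<0$. By (12), the last constraint is preserved for large $k_v$. So this set is forward invariant. It has nonempty interior, and its positions are arbitrarily close to $x^\star$. ∎

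Theorems 1 and 2 solve Problem 1 for all $D>0$.

## 6 Extension to Robots Starting at the Goal

The trapped solutions above start away from the goal. We now show that the wind can also carry the robot outward from the goal, using the obstacles much as a sailboat uses its keel.

We work in a plane through the origin that contains all obstacle centers. A unit vector $a$ is *free at $y$* if $a\cdot y<0$ and $|y-(a\cdot y)a|<D$. The wind $w^*=y-(a\cdot y)a$ then produces the velocity $|a\cdot y|\,a$. The next result shows that obstacles can turn this motion by $45^\circ$.

**Proposition 5.** *Let $a,a'$ be orthonormal. Consider a polygon whose three edges have directions $a$, $a+a'$, $a$, and suppose that $a$ is free at all its points. In any neighborhood of the middle edge, one can place finitely many disjoint obstacles of arbitrarily small radius, and alter the polygon there, so that it becomes a drift path.*

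*Proof.* For $1\le i<2^K$, let $r_i$ be the largest power of $2$ that divides $i$. We build a staircase whose $i$th step is as follows. From the current point $p$, follow a quarter of the circle with center $p+r_ia$ and radius $r_i$ to the point $p+r_i(a+a')$. Then move a distance $2\sqrt{r_i}$ in direction $a$.

The obstacles are the balls with these centers and radii. Both coordinates are nondecreasing along the staircase. Hence it does not enter the interior of any obstacle, even when it is extended at both ends parallel to $a$.

We check that the obstacles are disjoint. For $i<j$, their centers differ by $(A+r_j)a+(B+r_i)a'$, where $B=\sum_{i<l<j}r_l$ and $A\ge B+2\sqrt{r_i}$. So we need
$$A^2+B^2+2Ar_j+2Br_i>2r_ir_j .$$
If $r_j\le2$, this follows from $A^2\ge4r_i$. If $r_i\le2$, it follows from $A\ge r_i$. Otherwise $\min\{r_i,r_j\}=2^k\ge4$ divides both $i$ and $j$. Then $A\ge B\ge\sum_{l<2^k}r_l=k2^{k-1}\ge2^k$, which again suffices.

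The total rise in direction $a'$ is $K2^{K-1}$. The largest radius is $2^{K-1}$, and the straight parts have total length $2^K\sum_{k<K}2^{-k/2}=O(2^K)$. Start the staircase at the beginning of the middle edge, and scale it to have the same rise as that edge. The staircase and its obstacles then lie within $O(1/K)$ of the middle edge. For large $K$ it ends on the last edge, and $a$ is free all along it.

The straight parts are therefore drift paths. On a circular part, the forward unit tangent $\mathbf t$ and the normal $\nu$ satisfy $a\cdot\mathbf t\ge0\ge a\cdot\nu$. For small $s>0$, take
$$w^*=y-(a\cdot y)a+s\mathbf t,\qquad N^*=-|a\cdot y|\,a\cdot\nu .$$
Then $|w^*|\le D$, $N^*\ge0$, and $\dot y=(|a\cdot y|\,a\cdot\mathbf t+s)\mathbf t$, as required. ∎

**Theorem 3.** *Let $n\ge2$ and $D,R,\varepsilon>0$. Let $x(0)=v(0)=0$, with any fixed initial estimates.*

1. *In every sphere world with radii at most $R$, for small $\tau$ and large $k_v$, every $d\in\bigcup_\Lambda\mathcal D(D,\Lambda)$ yields $\sup_{t\ge0}|x(t)|\le\Gamma_0+\varepsilon$.*
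2. *There are a sphere world with radii at most $R$ and a smooth wind $w(t)$ with $|w|\le D$ such that, for small $\tau$ and large $k_v$, $\sup_{t\ge0}|x(t)|\ge\sqrt2D-\varepsilon$.*

*The two bounds agree in the limit $R,\varepsilon\to0$.*

*Proof.* For the first claim, take $E=D+\kappa$ and $\bar D=D+2\kappa$. For large $\Theta$ the initial state lies in $\Omega$, so $|e|\le\bar D-\kappa$ at all times. By Proposition 2, $x$ never leaves $\mathcal A$. For small $\kappa$ and $\tau$, every obstacle that is not far satisfies $|c_j|\le\sqrt{D^2+(D-r_j)^2}$. The bound now follows as in Theorem 1.

For the second claim, identify the plane with $\mathbb C$. Choose $\pi/4<\psi_0<\psi_1<\pi/2$ with $D/\sin\psi_1>\sqrt2D-\varepsilon/2$, and put
$$a=-\cos\psi_0+\mathrm i\sin\psi_0,\qquad a'=\sin\psi_0+\mathrm i\cos\psi_0 .$$
Let $\Pi$ be the polygon that starts at $1$ and has edges $s^2a$, $s(a+a')$, $s^2a$, and let $z$ be its endpoint. For small $s>0$, the argument strictly increases along $\Pi$, and the angle between $a$ and $-y$ is less than $\psi_1$ for all $y\in\Pi$. Moreover,
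$$\frac{\log|z|}{\arg z}\to\tan(\psi_0-\pi/4)>0\qquad\text{as }s\to0 .$$

Concatenate the copies $\frac D2z^k\Pi$, $k=0,1,\dots$, for as long as they lie in the disc of radius $D/\sin\psi_1$. The resulting spiral ends within $O(s)$ of the boundary of that disc. On each copy, the rotated vector $a$ is free. Along the spiral, with a continuous choice of argument,
$$\log\frac{2|y|}D=\frac{\log|z|}{\arg z}\arg y+O(s).$$
For small $s$, therefore, different turns do not meet, and the spiral does not return to the segment $[0,D/2]$. That segment, traversed slowly, is a drift path.

The segment and the spiral thus form a simple polygon. Apply Proposition 5 to each copy of $\Pi$, in pairwise disjoint neighborhoods of the middle edges that avoid all nonadjacent edges. After adding a large outer wall, we obtain a sphere world with a drift path from the origin to a point of norm greater than $\sqrt2D-\varepsilon/2$. Proposition 4, with $\xi(0)=0$ and small $\delta$, completes the proof. ∎

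## 7 Conclusion and Future Work

For thin barriers and a large velocity gain, (3) is the exact worst-case ultimate error, from almost all initial conditions, of the controller of [1] in sphere worlds. In this regime it confirms the behavior anticipated there and quantifies the word "adversarial": the amplification is bounded over all sphere worlds exactly when $\Lambda<1$.

Our thresholds for $\tau$ and $k_v$ are not explicit. They depend on the workspace and, for $k_v$, on the plant, and we make no claim for moderate gains. It also remains to find the exact excursion from the goal for a fixed $R>0$, and the corresponding constants for obstacles of equal size and for star worlds.
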